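# Estimating All Graph Supports on Evolving Data Streams with One Adaptive Window

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mining frequent closed graphs on a changing stream requires estimates of many supports at once. Suppose that the transactions are independent and that the last $T$ of them have the same distribution, where $T$ is unknown. Let $R_T$ be the expected largest error, over all patterns, of the window of length $T$. We give a window selection rule whose largest error at any fixed time is, with high probability, at most $(1+\varepsilon)R_T$, plus an iterated-logarithm term, plus a remainder. For fixed $\varepsilon$ and confidence, the remainder is $O(1/\sqrt T)$ whenever those transactions have at most $\exp(T^{1/4})$ closed graphs. The rule needs exact supports for logarithmically many buckets, but no prior bound on the complexity of the patterns. Neither leading constant can be improved in general. For $N$ patterns with $\ln\ln T\ll\ln N\ll T$, every method that treats the patterns separately loses a factor of two in the worst case.

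**Categories and Subject Descriptors:** H.2.8 [Database applications]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Data streams, closed graphs, adaptive windows, oracle inequalities

## 1. INTRODUCTION

A stream miner must decide how much of its history still describes the present. Short windows give noisy supports, and long windows give outdated ones. In graph mining this decision affects a huge number of patterns, and the output is reliable only if all their supports are accurate together.

Bifet, Holmes, Pfahringer and Gavaldà [3] attach an `ADWIN` estimator [2] to each pattern. Their Theorem 2 states that, after $T$ stationary steps, each fixed graph $g$ satisfies

$$|\hat f(g)-f(g)|\le\sqrt{\frac1T\ln\frac{4W}{\delta}}\tag{1}$$

with probability at least $1-2\delta$. Here $f(g)$ is the current frequency and $W$ is the window length, which may far exceed $T$.

We compare instead with an oracle that is told $T$ and averages the last $T$ transactions. Its expected largest error $R_T$ reflects the actual distribution, including the correlations between patterns. Let $\sigma^2$ be the largest variance of a pattern indicator, and let $K_T$ be one plus the number of closed graphs of these transactions. For independent transactions and fixed $\varepsilon$ and $\delta$, our algorithm OneWindowMiner attains, after $T$ stationary steps and with probability $1-\delta$,

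$$\sup_g|\hat f(g)-f(g)|\le(1+\varepsilon)R_T+(\sigma+\varepsilon)\sqrt{\frac{2\ln\ln T}{T}}+O\!\left(\frac1{\sqrt T}+\Big(\frac{\log K_T}{T}\Big)^{2/3}\right).$$

This bound has three new features in comparison with (1):

- It holds for all graphs simultaneously, even over an infinite universe.
- It depends on nothing before the stationary period, and in particular not on $W$.
- Its leading constant is arbitrarily close to one. No method that tracks patterns separately achieves this in general.

The full theorem also allows gradual drift in total variation. It keeps the error within a constant factor of $R_T+\sqrt{\ln\ln T/T}$ on stationary periods, however large $K_T$ is.

Section 2 fixes notation and Section 3 proves a comparison inequality for weighted supports. Sections 4 and 5 describe the summary and the selection rule. Section 6 proves the main theorem, Section 7 gives lower bounds, and Section 8 concludes.

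### 1.1 Related Work

The closest result is due to Mazzetto and Upfal [15]. They assume a known constant $C_{\mathcal F}$ such that every window of length $n$ has expected uniform sampling error at most $C_{\mathcal F}/\sqrt n$. On a stationary period their error is

$$O\Big(C_{\mathcal F}/\sqrt T+\sqrt{\ln(\ln T/\delta)/T}\Big).$$

Thus the replacement of $\ln W$ by $\ln\ln T$ is already known. The family of all graphs, however, has infinite VC dimension and admits no distribution-free $C_{\mathcal F}$.

Mazzetto [14] obtains a distribution-dependent bound, up to a constant factor, for learning a discrete distribution in total variation. Han, Huang and Wang [11] obtain a variance-dependent bound for a single mean, up to logarithmic factors.

On stationary periods we replace the prior bound of [15] by $R_T$ for every pattern family. Subject to the remainder above, we also reduce the constant factor to $1+\varepsilon$. For gradual drift the results are not comparable, because [15] uses a discrepancy that can be smaller than total variation.

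Several ingredients come from earlier work:

- Selection by pairwise comparisons is Lepski's method [13]. Giné and Nickl [10] use it with thresholds estimated from the data.
- Estimating a uniform error by the difference of two half-samples is the maximum discrepancy idea of [1].
- Section 3 combines the swapping argument of [17] with Gaussian replacement in a smoothed maximum, as in [6, 7].
- The buckets form an exponential histogram [8], and their representation by closed graphs follows [3].

Cai [5] showed that coordinatewise rules can fail to adapt in nonparametric function estimation. Our factor of two is a phenomenon of the same kind.

## 2. PRELIMINARIES

Graphs are finite, with labels from a countable alphabet, and $g\preceq G$ means that $g$ is a subgraph of $G$. The pattern family $\mathcal F$ is any nonempty set of graphs. For $z:\mathcal F\to\mathbb R$ we write $\|z\|=\sup_{g\in\mathcal F}|z(g)|$. The letter $C$ denotes absolute constants, which may change from line to line.

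The transactions $G_1,\dots,G_t$ are independent, with arbitrary distributions $D_1,\dots,D_t$. We count backwards from the current time $t$ and put

$$X_i(g)=\mathbf 1[g\preceq G_{t+1-i}],\qquad A_n=\frac1n\sum_{i\le n}X_i,\qquad f=EX_1,\qquad \sigma^2=\sup_{g\in\mathcal F}f(g)(1-f(g)).$$

Let $X_1^0,X_2^0,\dots$ be independent copies of $X_1$. The *oracle error* and the *drift* are

$$R_n=E\Big\|\frac1n\sum_{i\le n}X_i^0-f\Big\|,\qquad \Delta_T=\max_{i\le T}d_{TV}(D_{t+1-i},D_t).$$

The last $T$ steps are stationary exactly when $\Delta_T=0$. We couple the variables so that the pairs $(X_i,X_i^0)$, $i\le T$, are independent and $\Pr[X_i\ne X_i^0]\le\Delta_T$.

The sequence $R_n$ is nonincreasing, since a mean is the average of its leave-one-out means. The sequence $nR_n$ is nondecreasing by Jensen's inequality. If $|\mathcal F|=N$, Hoeffding's lemma gives $R_n\le\sqrt{\ln(2N)/(2n)}$.

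Let $S_n$ be the number of distinct vectors $(X_1(g),\dots,X_n(g))$ with $g\in\mathcal F$, and let $h_n=E\log_2S_n$. The algorithm uses numbers $K_n$, possibly computed from the data, such that $S_n\le K_n\le K_{n+1}$. One choice is $K_n=|\mathcal F|$.

Another choice is one plus the number of *closed* graphs of the last $n$ transactions. These are the graphs of positive support whose proper supergraphs all have smaller support. This choice is valid because every graph of positive support occurs in the same transactions as some closed graph, and closed graphs stay closed when transactions are added.

We use three published inequalities. Each requires independence, but not identical distributions.

**(T1)** *McDiarmid [16].* Suppose that changing the $i$-th variable changes a function by at most $c_i$. Then the function exceeds its mean by more than $\sqrt{(x/2)\sum c_i^2}$ with probability at most $e^{-x}$. The same holds for the lower tail.

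**(T2)** *Klein and Rio [12, Theorem 1.1(c)].* Let $\tilde Z=\|\sum_iw_i(X_i-EX_i)\|$ and $V=\sup_g\sum_iw_i^2\operatorname{Var}X_i(g)$. For $y>0$,

$$\Pr[\tilde Z\ge E\tilde Z+y]\le\exp\Big(-\frac{y^2}{2V+\|w\|_\infty(4E\tilde Z+3y)}\Big).$$

**(T3)** *Boucheron, Lugosi and Massart [4].* For $y>0$, we have $\Pr[\log_2S_n\le h_n-y]\le\exp(-y^2/(2h_n))$.

## 3. COMPARING WEIGHTED SUPPORTS

Fix $T\le t$ and write $\Delta=\Delta_T$. For $w\in\mathbb R^T$ and $m\le T$, define

$$Z(w)=\sum_{i\le T}w_i(X_i-f),\qquad \rho_m=\min\Big\{R_m,\Big(\frac{1+h_m}{m}\Big)^{2/3}\Big\}+\Delta .$$

A weight vector is *$(m,c)$-flat* if $\|w\|_1\le c$ and $\|w\|_\infty\le c/m$. We write $u_n$ for the vector whose first $n$ entries are $1/n$ and whose other entries are zero.

The next result says that, among flat weights, a larger Euclidean norm gives a larger expected error, up to a remainder. The signs of the weights do not matter, and the offset $b$ is arbitrary. Later, $b$ will represent the outdated transactions.

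**Proposition 1.** *Let $m\le T$, and let $w,w'\in\mathbb R^T$ be $(m,c)$-flat with $\|w\|_2\le\|w'\|_2$. For every bounded $b:\mathcal F\to\mathbb R$,*

$$E\|b+Z(w)\|\le E\|b+Z(w')\|+Cc\rho_m .$$

*Proof.* By scaling, assume $c=1$. Define $Z^0$ like $Z$, with $X_i^0$ in place of $X_i$. This replacement changes each expectation by at most $\Delta$, so it suffices to treat $Z^0$.

A nonnegative $(m,1)$-flat vector is a convex combination of vectors $\mathbf 1_I/m$ with $|I|\le m$. Apply this to the positive and negative parts of $w$. Since $nR_n$ is nondecreasing, we get $E\|Z^0(w)\|\le2R_m$, and likewise for $w'$. The two expectations therefore differ by at most $4R_m$. It remains to prove the bound involving $h_m$.

*Reduction to finitely many patterns.* Let $Y=(Y_1,\dots,Y_m)$ be a copy of $(X_1,\dots,X_m)$, independent of everything else. Write $g\sim g'$ if $Y_i(g)=Y_i(g')$ for all $i$, and put

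$$U=\max_{g\sim g'}\sum_{i\le m}|X_i(g)-X_i(g')|.$$

Let $J$ be the number of distinct vectors that $\mathcal F$ induces on the two samples together. It is at most the product of the corresponding numbers for the two samples, so $E\log_2J\le2h_m$.

Swapping each pair $(X_i,Y_i)$ independently with probability $1/2$ preserves the joint law and the value of $J$. Fix two of the $J$ vectors. After the swaps, they agree on the $Y$ half and differ in at least $y$ places on the $X$ half with probability at most $2^{-y}$. Hence

$$EU\le E\sum_{y\ge1}\min\{1,J^22^{-y}\}\le E[2\log_2J+2]\le4h_m+2 .$$

Put $\gamma=(4h_m+2)/m+\Delta$. By the coupling, and because the $X_i^0$ are i.i.d. and independent of $Y$, every $I$ with $|I|\le m$ satisfies

$$E\max_{g\sim g'}\frac1m\sum_{i\in I}|X_i^0(g)-X_i^0(g')|\le\gamma .$$

By convexity, the same bound holds with the weights $|w_i|$ in place of $\mathbf 1_I/m$. Taking $|I|=m$ and applying Jensen's inequality given $Y$ also yields $E\sup_{g\sim g'}|f(g)-f(g')|\le\gamma$.

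Let $\pi(g)$ be the first member of the class of $g$ in a fixed enumeration of $\mathcal F$. We have shown that

$$E\sup_g|Z^0(w)(g)-Z^0(w)(\pi(g))|\le2\gamma,\tag{2}$$

and the same holds for $w'$.

Now condition on $Y$. Let $S$ be the number of classes, and regard $Z^0(w)$ as a vector in $\mathbb R^S$ indexed by their representatives. For $z\in\mathbb R^S$,

$$\Phi(z):=\sup_g|b(g)+z_{\pi(g)}|=\max_{r,\pm}\,(b_{r,\pm}\pm z_r),\qquad\text{where } b_{r,\pm}=\sup_{\pi(g)=r}\pm b(g).$$

*Gaussian replacement.* For $\beta>0$ let $\Phi_\beta(z)=\beta^{-1}\ln\sum_{r,\pm}e^{\beta(b_{r,\pm}\pm z_r)}$. This function is convex and Lipschitz, and $0\le\Phi_\beta-\Phi\le\ln(2S)/\beta$. Its third derivative in a direction $v$ is $\beta^2$ times the third central moment of a variable with values $\pm v_r$. It is therefore at most $2\beta^2\|v\|_\infty^3$ in absolute value.

Each summand of $Z^0(w)$ has the form $\alpha\xi$, where $\xi$ is centered and $\|\xi\|_\infty\le1$. Replace it by $\alpha(\xi+\xi')/\sqrt2$, with $\xi'$ a fresh copy of $\xi$. The mean and covariance are unchanged, so by Taylor's formula $E\Phi_\beta$ changes by at most $2\beta^2|\alpha|^3$.

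Do this to every summand, and repeat. At the start of round $j\ge0$, index $i$ has $2^j$ summands with coefficient $2^{-j/2}w_i$. The total change over all rounds is at most

$$2\beta^2\sum_{j\ge0}2^{-j/2}\sum_i|w_i|^3\le7\beta^2/m^2 .$$

By the central limit theorem in $\mathbb R^S$, the sums converge in law to $\|w\|_2\Gamma$, where $\Gamma$ is a centered Gaussian vector with the covariance of $\xi$. The expectations converge too, since $\Phi_\beta$ is Lipschitz and the second moments stay bounded. The same argument applies to $w'$.

The function $y\mapsto E\Phi_\beta(y\Gamma)$ is convex and even, hence nondecreasing for $y\ge0$. Thus, given $Y$,

$$E\Phi(Z^0(w))-E\Phi(Z^0(w'))\le\frac{\ln(2S)}{\beta}+\frac{14\beta^2}{m^2}=15\Big(\frac{\ln(2S)}{m}\Big)^{2/3}$$

for $\beta=(m^2\ln(2S))^{1/3}$. By Jensen's inequality, the average of the right side over $Y$ is at most $15((1+h_m)/m)^{2/3}$. By (2), returning to the original norm costs at most $4\gamma$. Finally, $h_m\le m$ gives $\gamma\le C((1+h_m)/m)^{2/3}+\Delta$. $\square$

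**Proposition 2.** *Let $w\in\mathbb R^T$ be $(m,3)$-flat, $0<\eta\le1$ and $x>0$. With probability at least $1-e^{-x}$,*

$$\|Z(w)\|\le(1+\eta)E\|Z(w)\|+\sigma\|w\|_2\sqrt{2x}+C\Big(\frac{x}{\eta m}+\Delta\Big).$$

*Proof.* In the notation of (T2), we have $|\tilde Z-\|Z(w)\||\le3\Delta$ and $V\le(\sigma^2+\Delta)\|w\|_2^2$. With probability at least $1-e^{-x}$,

$$\tilde Z\le E\tilde Z+\sigma\|w\|_2\sqrt{2x}+\|w\|_2\sqrt{2x\Delta}+2\sqrt{x\|w\|_\infty E\tilde Z}+3x\|w\|_\infty .$$

The third term is at most $\Delta+x\|w\|_2^2\le\Delta+9x/m$. The fourth is at most $\eta E\tilde Z+3x/(\eta m)$, and the fifth is at most $9x/m$. $\square$

## 4. BUCKETS OF CLOSED GRAPHS

Fix an integer $q\ge2$, and put $\eta=1/q$ and $M=q^2$. The *level* $j(n)$ of a length $n$ is the least $j\ge0$ with $n\le4M2^j$. A length $n\in\{1,\dots,t\}$ is *available* if $2^{j(n)}$ divides $t-n$. The available lengths, which include $1$ and $t$, cut the stream into buckets.

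**Proposition 3.**

1. *Each level $j\ge1$ contains at most $2M$ available lengths.*
2. *For every real $y\in[2M,t]$, some available length lies in $((1-\frac1{2M})y,\,y]$.*
3. *If $m>4M$ is available and $\ell=2^{j(m)}$, then $2M\ell<m\le4M\ell$, and $m-r\ell$ is available for $r=0,\dots,2M$.*
4. *Let $4M<m<n$ be available, and let $k=k(m,n)$ be the largest available length not exceeding $\min\{m,n/2\}$. Then $u_n-u_k$ is $(m,3)$-flat and $\|u_n-u_k\|_2\le(1+\eta)/\sqrt m$.*

*Proof.* Level $j\ge1$ is the interval $(2M2^j,4M2^j]$, which gives part 1. A length $n$ of level at most $j$ is available whenever $2^j$ divides $t-n$, which gives part 3.

For part 2, let $j=j(\lfloor y\rfloor)$. One of the $2^j$ consecutive integers ending at $\lfloor y\rfloor$ is available, and $2^j\le y/(2M)$.

In part 4, part 2 gives $k\ge m/3$, and flatness follows. Also $\|u_n-u_k\|_2^2=1/k-1/n$. If $n\ge2m$, then $k=m$. Otherwise $1/k\le(2/n)(1+1/M)$, so $1/k-1/n\le(1+2/M)/n\le(1+\eta)^2/m$. $\square$

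The boundary after transaction $G_i$ is kept as long as $2^{j(t-i)}$ divides $i$. Once dropped, it is never needed again. So the $O(M\log t)$ buckets can be maintained by appending and merging.

Each bucket records exact supports. For finite $\mathcal F$, with $K_n=|\mathcal F|$, one counter per pattern suffices. In general a bucket can store its closed graphs with their supports, that is, a coreset in the sense of [3] with no minimum support. The support of any graph is then the largest support of a stored supergraph, or zero if there is none. These supports determine $A_n$ and the closed graphs of every available window. Such coresets can be large, and we make no claim about their size.

## 5. CHOOSING THE WINDOW ADAPTIVELY

A new analysis of `ADWIN` would not be enough, because its dependence on $W$ is real. Feed it $W_0$ zeros followed by $T<\frac12\ln(4W_0/\delta)$ ones. At a split with $n$ recent items, the two means differ by at most $\min\{1,T/n\}\le\sqrt{T/n}$. This is below the cut threshold used in the proof in [3]. The estimate is therefore $T/(W_0+T)$, while the current frequency is one.

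Our thresholds depend only on recent data. For $n>4M$ put

$$\lambda=\ln\frac{12M^4}{\delta},\qquad x_n=\lambda+(1+\eta)\ln\log_2n,\qquad s_n=\sqrt{2x_n/n}.$$

The function $s_n$ is decreasing. An available length $m>4M$ is *mature* if $s_m\le\eta^2$.

For mature $m$, let $\ell=2^{j(m)}$. For $r=1,\dots,2M$, let $B_r$ be the mean of the $X_i$ with $m-r\ell<i\le m-(r-1)\ell$. By Proposition 3, the buckets determine

$$\hat R_m=\sqrt{\frac{\ell}{2m}}\cdot\frac1M\sum_{r=1}^M\|B_{2r-1}-B_{2r}\|,\qquad \hat\sigma_m^2=\sup_{g\in\mathcal F}A_m(g)(1-A_m(g)),$$

$$\hat\rho_m=\min\Big\{\hat R_m+s_m,\Big(\frac{\log_2K_m+x_m}{m}\Big)^{2/3}\Big\},\qquad \hat e_m=\eta(\hat R_m+s_m)+q^2\hat\rho_m .$$

Let $m^+$ be the largest available length not exceeding $Mm$. Let $\kappa$ be an absolute constant, to be fixed in the proof of Theorem 1. A mature $m$ *rejects* an available $n>m$ in either of two cases:

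- **Near test:** $n\le m^+$ and $\|A_n-A_{k(m,n)}\|>\hat R_m+\hat\sigma_ms_m+\kappa\hat e_m$.
- **Far test:** $n>m^+$ and $\|A_n-A_{m^+}\|>\kappa\hat e_m$.

The usual analysis of such a rule bounds $\|A_n-f\|$ by $\|A_n-A_m\|+\|A_m-f\|$, and so pays the oracle error twice. The near test avoids this. Given the old transactions, $A_n-f$ and $A_n-A_k$ have the same offset. Because $k\le n/2$, the second carries at least as much noise as the first. By Proposition 1, the test statistic itself then nearly bounds the error. The far test ensures that this argument is needed for only boundedly many $n$, however long the stream is.

## 6. FREQUENT GRAPH MINING WITH ONE WINDOW

Figure 1 gives the complete method.

```
OneWindowMiner(F, q, δ)
   Input: a stream of graphs, a pattern family F, parameters q and δ.
   Output: estimates of the current frequencies of all patterns in F.

   On each new transaction, append a bucket and merge as in Section 4.
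   On a query:
1    n̂ ← 1
2    for each available n > 1, in increasing order
3        do if some mature m < n rejects n
4              then exit the loop
5              else n̂ ← n
6    return f̂ = A_n̂
```

**Figure 1: The OneWindowMiner algorithm**

Write $L_T=\sqrt{2\ln\ln T/T}$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are an integer $q=O(1/\varepsilon)$ and a constant $C_\varepsilon$ with the following property. For every family $\mathcal F$, every stream of independent transactions, every $\delta\in(0,1)$ and all $3\le T\le t$, the output of* OneWindowMiner *at time $t$ satisfies, with probability at least $1-\delta$,*

$$\begin{aligned}\|\hat f-f\|\le{}&(1+\varepsilon)R_T+(\sigma+\varepsilon)L_T\\&+C_\varepsilon\left(\min\Big\{R_T+L_T,\Big(\frac{\log_2K_T}{T}\Big)^{2/3}\Big\}+\sqrt{\frac{\ln(2/\delta)}{T}}+\Delta_T\right).\end{aligned}$$

To read the bound, fix $\varepsilon$ and $\delta$, and let $\Delta_T=0$. The second line is $O(1/\sqrt T)$ whenever $\log K_T=O(T^{1/4})$. This covers the family of all graphs when the transactions have bounded size, since they then have $O(T)$ closed graphs.

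For $N$ patterns with $\ln\ln T=o(\ln N)$ and $\ln N=o(T)$, the choice $K_n=N$ gives

$$\|\hat f-f\|\le(1+\varepsilon+o(1))\sqrt{\frac{\ln N}{2T}}.\tag{3}$$

For $\mathcal F=\{g\}$, the setting of (1), the error is at most $(\sigma+\varepsilon+o(1))L_T$.

Since $\hat f$ comes from a single window, it is antimonotone, and the frequent closed graphs of that window can be reported. Suppose the minimum frequency is $\theta$ and the error is at most $\zeta$. Then every $g\in\mathcal F$ with $f(g)\ge\theta+\zeta$ is a subgraph of a reported graph, and no $g\in\mathcal F$ with $f(g)<\theta-\zeta$ is.

*Proof.* Write $\Delta=\Delta_T$, and let $m_*$ be the largest available length not exceeding $T$. If $m_*$ is not mature, Proposition 3(2) gives $T\le8M$ or $T\le4q^4x_T$. In both cases $T/\ln(2/\delta)$ is bounded in terms of $q$, and the claimed bound exceeds one for suitable $C_\varepsilon$. So assume that $m_*$ is mature.

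For mature $m\le T$ put

$$e_m=\eta(R_m+s_m)+q\rho_m .$$

We repeatedly use the facts $\Delta\le\rho_m$, $\;qs_m^2\le\eta s_m$ and $|E\|Z(u_m)\|-R_m|\le\Delta$. The constants $C$ do not depend on $q$.

**Step 1: a good event.** We require the following for every mature $m\le T$.

- (E1) $|\hat R_m-E\hat R_m|\le\eta s_m$.
- (E2) $h_m\le2\log_2S_m+2x_m$.
- (E3) $\|A_m-f\|\le E\|A_m-f\|+s_m$.
- (E4) The bound of Proposition 2 holds with $x=x_m$ and $w=u_n-u_{k(m,n)}$, for every available $n$ with $m<n\le\min\{m^+,T\}$.

Each one-sided inequality fails with probability at most $e^{-x_m}$. For (E1), apply (T1): there are $2M\ell$ relevant variables, each with $c_i=1/(M\sqrt{2m\ell})$, so $\sum c_i^2=\eta^2/m$. For (E2), apply (T3) and $\sqrt{2h_mx_m}\le h_m/2+x_m$. For (E3), apply (T1). For (E4), the required flatness is Proposition 3(4).

The interval $(m,Mm]$ meets at most $\lceil\log_2M\rceil+1\le M$ levels, so it contains at most $2M^2$ available lengths. Thus there are at most $3M^2$ inequalities for each $m$. Since $1\le j(m)\le\log_2m$, the total failure probability is at most

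$$3M^2\cdot2M\cdot e^{-\lambda}\sum_{j\ge1}j^{-1-\eta}\le6M^3(1+q)e^{-\lambda}\le\delta/2 .$$

Steps 2 and 3 take place on this good event.

**Step 2: the thresholds are accurate.** Let $m\le T$ be mature. Each vector $\sqrt{\ell/(2m)}\,(B_{2r-1}-B_{2r})$ equals $Z(w)$ for an $(m,2q)$-flat $w$ with $\|w\|_2=\|u_m\|_2$. Proposition 1, applied in both directions, and (E1) give

$$|\hat R_m-R_m|\le\eta s_m+Cq\rho_m\le Ce_m .\tag{4}$$

The map $p\mapsto p(1-p)$ is 1-Lipschitz on $[0,1]$, so $|\hat\sigma_m-\sigma|^2\le\|A_m-f\|\le R_m+\Delta+s_m$. Therefore

$$|\hat\sigma_m-\sigma|\,s_m\le\eta(R_m+\Delta+s_m)+qs_m^2\le Ce_m .\tag{5}$$

By Jensen's inequality and the coupling, $R_m\le R_\ell\le E\|B_{2r-1}-B_{2r}\|+2\Delta$ for each $r$. Since $\sqrt{\ell/(2m)}\ge\eta/3$, (E1) gives $R_m\le3q(\hat R_m+s_m)+2\Delta$. By (E2), $1+h_m\le3(\log_2K_m+x_m)$. Hence

$$\rho_m\le3q\hat\rho_m+3\Delta .\tag{6}$$

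Combining (4) and (6), we obtain

$$e_m\le C(\hat e_m+q\Delta).\tag{7}$$

**Step 3: stopping too early.** Let $m$ be mature, and let $n$ be available with $m<n\le T$.

Suppose first that $n\le m^+$, and write $k=k(m,n)$. By Proposition 3(4), we may apply Proposition 1 with $w=u_n-u_k$ and $w'=(1+\eta)u_m$. Together with (E4), this gives

$$\|A_n-A_k\|\le(1+\eta)^2R_m+(1+\eta)\sigma s_m+C(\rho_m+qs_m^2)\le R_m+\sigma s_m+Ce_m .$$

Suppose next that $n>m^+$. Then $t\ge n>Mm$, so $m^+\ge Mm/2$. Let $n'$ be either $m^+$ or $n$. It is mature, and $s_{n'}\le2\eta s_m$ because $x_{Mm/2}\le x_{m^2}\le2x_m$. Proposition 1 with $w=u_{n'}$ and $w'=2\eta u_m$, together with (E3), gives

$$\|A_{n'}-f\|\le2\eta R_m+C\rho_m+2\eta s_m .$$

Thus $\|A_n-A_{m^+}\|\le Ce_m$.

By (4), (5) and (7), in both cases the test statistic minus its threshold is at most

$$C_0(\hat e_m+q\Delta)-\kappa\hat e_m,$$

where $C_0$ is an absolute constant that does not depend on $\kappa$. We fix $\kappa=2C_0$. If $m$ rejects $n$, it follows that $\hat e_m<q\Delta$. By (7), we then have $R_m+s_m\le qe_m\le Cq^2\Delta$.

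Now suppose that $\hat n<m_*$. The loop then stopped at a length $n\le m_*\le T$, rejected by some mature $m\le\hat n$. So $\hat n$ is mature, and (E3) and monotonicity give

$$\|\hat f-f\|\le R_{\hat n}+\Delta+s_{\hat n}\le R_m+\Delta+s_m\le Cq^2\Delta .$$

The theorem holds in this case.

**Step 4: keeping old transactions.** From now on $m=m_*$. Fix an available $n\in(m,m^+]$, which may exceed $T$, and let $k=k(m,n)$. Condition on $(X_i)_{i>m}$, which is independent of $X_1,\dots,X_m$. Put

$$b=\frac1n\sum_{m<i\le n}(X_i-f),\qquad w=\frac mn\,u_m,\qquad w'=w-u_k .$$

Then $A_n-f=b+Z(w)$ and $A_n-A_k=b+Z(w')$.

Both weight vectors are supported on the first $m$ indices and are $(m,3)$-flat. Since $k\le n/2$, we have $|1/n-1/k|\ge1/n$, so $\|w\|_2\le\|w'\|_2$. Apply Proposition 1 to the two conditional expectations and (T1) to each norm. With probability at least $1-2e^{-\lambda}$,

$$\|A_n-f\|\le\|A_n-A_k\|+C\rho_m+C\sqrt{\lambda/m}.\tag{8}$$

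By (T1), with probability at least $1-e^{-\lambda}$ we also have

$$\|A_m-f\|\le R_m+\Delta+\sqrt{\lambda/m}.\tag{9}$$

So (9), and (8) for all these $n$, hold except with probability $(4M^2+1)e^{-\lambda}\le\delta/2$. Assume that they hold, together with the event of Step 1, and that $\hat n\ge m$.

No length up to $\hat n$ was rejected. If $\hat n=m$, use (9). If $m<\hat n\le m^+$, use (8) and the near test for $\hat n$. If $\hat n>m^+$, then $m^+>m$. In that case use (8) and the near test for $m^+$, followed by the far test for $\hat n$. By (4) and (5), all three cases give

$$\|\hat f-f\|\le R_m+\sigma s_m+C\big(e_m+\hat e_m+\sqrt{\lambda/m}\big).$$

**Step 5: collecting terms.** By (4) and (6),

$$e_m+\hat e_m\le C\eta(R_m+s_m)+Cq^2(\hat\rho_m+\Delta).$$

Proposition 3(2) gives $T/m\le1+\eta$. Hence

$$R_m\le(1+\eta)R_T,\qquad s_m\le(1+\eta)L_T+C\sqrt{\lambda/T}.$$

It remains to bound $\hat\rho_m$. By (4) and $\rho_m\le R_m+\Delta$,

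$$\hat\rho_m\le\hat R_m+s_m\le Cq\big(R_T+L_T+\Delta+\sqrt{\lambda/T}\big).$$

Maturity implies $\lambda\le T$, so $(x_T/T)^{2/3}\le C\sqrt{\lambda/T}$. As $K_m\le K_T$, we also have

$$\hat\rho_m\le C\Big(\frac{\log_2K_T}{T}\Big)^{2/3}+C\sqrt{\lambda/T}.$$

Choose $q$ so that $C\eta\le\varepsilon$. Since $\lambda/\ln(2/\delta)$ is bounded in terms of $q$, the theorem follows. $\square$

## 7. LOWER BOUNDS

For $r=1,\dots,N$, let $g_r$ be an edge whose endpoints have labels $0$ and $r$. A star with center $0$ can contain any subset of these patterns. Every distribution on $\{0,1\}^N$ therefore arises from a distribution on graphs.

Call an estimator *separate* if, for each $g$, the value $\hat f(g)$ depends only on $X_1(g),\dots,X_t(g)$ and on a random seed independent of the stream. Running one `ADWIN` on the bits of each pattern is an example.

**Theorem 2.** *Let $\mathcal F=\{g_1,\dots,g_N\}$, where $N\to\infty$, $\ln N=o(T)$ and $t\ge T$. Fix $a\in(0,1)$ and put $\mu=a\sqrt{\ln N/(2T)}$.*

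1. *For every estimator, even one that is told $T$, there is a stream with $\Delta_T=0$ on which $\|\hat f-f\|\ge\mu$ with probability $1-o(1)$.*
2. *There are a stream law $P_0$ with $\Delta_t=0$ and a stream law $P_1$ with $\Delta_T=0$ such that, for every separate estimator and every $v\ge0$,*

$$P_0\big[\|\hat f-f\|>v\big]+P_1\big[\|\hat f-f\|\ge2\mu-v\big]\ge1-o(1).$$

Part 1 matches (3). Since $R_T\le\sqrt{\ln(2N)/(2T)}$, the coefficient of $R_T$ in Theorem 1 cannot be reduced below one.

For part 2, take $t=T^2$ and $\ln\ln T=o(\ln N)$. Suppose that a separate estimator has error at most $c\sqrt{\ln N/(2n)}$ with probability $2/3$ after $n$ stationary steps, for both $n=T$ and $n=t$. Choosing $v=c\sqrt{\ln N/(2t)}=o(\mu)$ and letting $a\to1$ forces $c\ge2$. In contrast, (3) gives $1+\varepsilon+o(1)$ for both lengths.

This also shows that the constant in (1) needs a correction for small $\delta$. When $\ln T=o(\ln N)$, a union bound in (1), with one `ADWIN` per pattern, would give $c=\sqrt2+o(1)$. The cause is the last inequality of the proof in [3], which merges two square roots incorrectly. The expression just before it, $\sqrt{\ln(4W/\delta)/(2T)}+\sqrt{\ln(2/\delta)/(2T)}$, gives $c=2+o(1)$.

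*Proof.* Let $Q_\pm$ be the law of $T$ independent bits of mean $\frac12\pm\mu$, and let $\omega=\sum_z\min\{Q_+(z),Q_-(z)\}$. The two error probabilities of any test between these laws sum to at least $\omega$. If $z$ has $k$ ones, then

$$\min\{Q_+(z),Q_-(z)\}=2^{-T}(1-4\mu^2)^{T/2}\Big(\frac{1-2\mu}{1+2\mu}\Big)^{|k-T/2|}.$$

By Chebyshev's inequality, at least three quarters of all $z$ have $|k-T/2|\le\sqrt T$. Since $\mu\to0$ and $T\mu^2\to\infty$, we get $\omega\ge e^{-(2+o(1))T\mu^2}=N^{-a^2-o(1)}$. Thus $N\omega\to\infty$.

In both parts, all bits are independent given their means, and the bits older than $T$ steps have mean $\frac12-\mu$.

For part 1, choose each current frequency independently and uniformly from $\{\frac12-\mu,\frac12+\mu\}$. An error below $\mu$ identifies all $N$ signs. The posterior is a product, so this has probability at most $(1-\omega/2)^N=o(1)$. Some fixed choice of signs therefore proves the claim.

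For part 2, let all current frequencies be $\frac12-\mu$ under $P_0$ and $\frac12+\mu$ under $P_1$. Condition on the seed, and let $F_r$ be the event $\hat f(g_r)>\frac12-\mu+v$. These events are independent under each law, and $P_0[F_r]+P_1[F_r^c]\ge\omega$. One of the sums $\sum_rP_0[F_r]$ and $\sum_rP_1[F_r^c]$ is thus at least $N\omega/2$. Hence

$$P_0\Big[\bigcup_rF_r\Big]+P_1\Big[\bigcup_rF_r^c\Big]\ge1-e^{-N\omega/2}.$$

The two unions imply the two error events in the statement. Averaging over the seed completes the proof. $\square$

The second leading term of Theorem 1 is needed even for one pattern. The argument is of a classical type, going back to Farrell [9], and we include it for completeness.

**Proposition 4.** *Fix $p,c\in(0,1)$ and $T_0\ge3$. For all large $t$ and every estimator of a single frequency, there are $T\in[T_0,t]$ and a stream with $\Delta_T=0$ and $|f-p|\le L_T$ on which $|\hat f-f|>c\sqrt{p(1-p)}\,L_T$ with probability greater than $1/2$.*

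*Proof.* Choose $a\in(c,1)$. Put $T_j=H^j$ and $\mu_j=a\sqrt{p(1-p)}\,L_{T_j}$. If the integer $H$ is large enough, the intervals

$$I_j=[\,p+(1-c/a)\mu_j,\;p+(1+c/a)\mu_j\,]$$

are pairwise disjoint for all large $j$.

Under $P$, let all bits have mean $p$. Under $P_j$, change the mean of the last $T_j$ bits to $p+\mu_j$. Under $P_j$, the variable $\ln(dP_j/dP)$ has mean $(a^2+o(1))\ln j$ and variance $O(\ln j)$. It is therefore at most $a\ln j$ with probability at least $3/4$ for all $j\ge j_0$, where $j_0$ does not depend on $t$. Increase $j_0$ so that $T_{j_0}\ge T_0$ and the intervals are disjoint from $j_0$ on.

If the claim fails, then $P_j[\hat f\in I_j]\ge1/2$ for $j_0\le j\le\log_Ht$. Changing measure gives $P[\hat f\in I_j]\ge j^{-a}/4$. For large $t$ these probabilities sum to more than one, a contradiction. $\square$

## 8. CONCLUSIONS

For independent transactions, one adaptively chosen window estimates all supports almost as well as the true stationary window, provided the number of closed graphs is not extremely large. The leading constants are optimal in the sense of Section 7. Reaching them for large families requires sharing evidence of change between patterns.

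The results are theoretical. We have not optimized $\kappa$ or $C_\varepsilon$, and we report no experiments. It remains open whether the term involving $K_T$ can be removed, and whether the same constants can be reached when the coresets are pruned by minimum support.
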